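# A Short Proof of the Good-Turing Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ words are drawn independently from a distribution on a countable vocabulary. For $0\le k<m$, the Good-Turing estimator approximates the total probability of the words seen exactly $k$ times. McAllester and Schapire gave a distribution-free confidence interval for this probability. We derive their theorem, constants included, from a short induction on the sample size whose only tools are $e^u\ge 1+u$ and the inequalities of Jensen and Markov. The resulting interval has no factor $\ln m$. Its case $k=0$ also implies their separate upper bound on the missing mass.

## 1 INTRODUCTION

The Good-Turing estimators [8] tell a language model how much probability to assign to rare and unseen words. The best-known case concerns the *missing mass*, the probability that the next word is absent from the sample. It is estimated by the proportion of sample positions whose word appears nowhere else. Good proved that the bias is small. McAllester and Schapire [11] proved that, for independent draws and a fixed count $k$, the error itself is small with high probability, whatever the distribution. This paper gives a simpler proof of their result.

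The difficulty is that one change in the sample can move the mass of the words seen $k$ times by a large amount. McAllester and Schapire therefore discard the words above a frequency threshold. They control the effect of doing so with Chernoff and union bounds, apply McDiarmid's inequality to what remains, and add the bias. A second argument gives their sharper upper bound on the missing mass.

Later proofs mostly reduce the problem to independent sums over the vocabulary. McAllester and Ortiz [10] use negative association to bound both tails of the missing mass. Berend and Kontorovich [3] simplify and sharpen that analysis with the Kearns-Saul inequality, and Ben-Hamou, Boucheron and Ohannessian [2] obtain variance-sensitive bounds. For general $k$, Drukh and Mansour [6] obtain an error of order $k^{1/4}/\sqrt m+k/m$ up to logarithmic factors. Acharya et al. [1] make the counts independent by Poisson sampling. A reduction to independent sums must itself be justified, and the resulting terms, which have very different sizes, must then be estimated.

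Our proof uses no threshold, no reduction to independence, no separate bias estimate and no quoted concentration theorem. Although deleting one particular observation can change the error greatly, the *average* change over all deletions is small for every sample. We show that this is enough. If the exponential moment of the error were too large at some sample size, it would be larger still with one observation fewer. We do not improve the dependence on large $k$ in [6], or the leading constant for $k=0$ that follows from [3].

Several ingredients are borrowed. Bounding the mean squared error of a leave-one-out estimate through stability under deletion goes back to Rogers and Wagner [12] and Devroye and Wagner [5]. Feldman et al. [7] apply that method to Good-Turing estimators. Closest to our setting is a variance bound of Chatterjee, reported by Maurer [9, Theorem 2.1], for the same centered sum that we use when $k=0$. Testing conditionally centered terms against an exponential is familiar from Stein's method for concentration [4]. The step that we believe to be new is the comparison of consecutive sample sizes in Lemma 5.

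## 2 THE ESTIMATORS AND THEIR LEAVE-ONE-OUT ERROR

Let $P$ be a distribution on a countable vocabulary $V$, and let $P_w$ be the probability of the word $w$. A *sample* is a sequence of independent draws from $P$. Following [11], we write $\forall^\delta S\ \Phi$ when $\Phi$ holds with probability at least $1-\delta$ for a sample $S$ of $m$ words. Throughout, $0<\delta<1$.

For a sequence $S=(x_1,\dots,x_n)$ of any length, let $c(w)$ count the occurrences of $w$ in $S$, and put

$$S_k=\{w: c(w)=k\},\qquad M_k=M_k(S)=\sum_{w\in S_k}P_w .$$

For a sample of size $m>k$, the Good-Turing estimate of $M_k$, normalized as in [11], is

$$G_k=\frac{k+1}{m-k}\,|S_{k+1}| .$$

Fix $k\ge0$, and let $S^{-i}$ be $S$ with its $i$th entry deleted. For a word $x$ and a sequence $T$, define

$$y(x,T)=\mathbf 1[x\in T_k]-M_k(T).$$

This lies in $[-1,1]$, and it has mean zero when $T$ is fixed and $x$ is drawn from $P$. We study the leave-one-out sum

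$$D(S)=\sum_{i=1}^n y(x_i,S^{-i}), \tag{1}$$

which is zero for the empty sequence.

**Lemma 1** *For every sequence $S$ of length $n\ge0$,*

$$D(S)=(k+1)\bigl(|S_{k+1}|-M_{k+1}\bigr)-(n-k)M_k .$$

**Proof:** The word $x_i$ occurs $k$ times in $S^{-i}$ exactly when $c(x_i)=k+1$. So the indicators in (1) sum to $(k+1)|S_{k+1}|$. Since deleting $x_i$ affects only its own count,

$$M_k(S^{-i})-M_k(S)=\begin{cases}+P_{x_i}&\text{if }c(x_i)=k+1,\\ -P_{x_i}&\text{if }c(x_i)=k,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

Summing gives $\sum_i M_k(S^{-i})=nM_k+(k+1)M_{k+1}-kM_k$, and the lemma follows. ∎

For a sample of size $m>k$, the lemma says that

$$G_k-M_k=\frac{D(S)+(k+1)M_{k+1}}{m-k}. \tag{3}$$

Since $E[D(S)]=0$, this contains the bias formula of [11, Theorem 1]. It also reduces our task to bounding the tails of $D(S)$.

## 3 CONVERGENCE BY INDUCTION ON THE SAMPLE SIZE

Our main result is the following.

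**Theorem 2** *For every distribution $P$ on $V$ and all integers $0\le k<m$,*

$$\forall^\delta S\qquad M_k-G_k\le\frac{4\sqrt{(k+1)\,m\ln(1/\delta)}}{m-k},$$

*and*

$$\forall^\delta S\qquad G_k-M_k\le\frac{k+1+4\sqrt{(k+1)\,m\ln(1/\delta)}}{m-k}.$$

For $k\le m/2$ and $\delta\le1/2$, both bounds have order $\sqrt{(k+1)\ln(1/\delta)/m}$. They imply the theorem of McAllester and Schapire over its whole range.¹

**Corollary 3 ([11, Theorem 3])** *For $0\le k<m$ and $L=\ln(3m/\delta)$,*

$$\forall^\delta S\qquad |G_k-M_k|\le\frac{k+2}{m-k}+\sqrt{\frac{2\ln(3/\delta)}{m}}\left[\frac{k+1}{1-k/m}+k+\sqrt{2kL}+2L\right].$$

The proof of Theorem 2 has two steps. We first check that an average deletion changes $D$ very little.

**Lemma 4** *For every sequence $S$ of length $n\ge1$,*

$$\frac1n\sum_{i=1}^n|D(S)-D(S^{-i})|\le 2(k+1).$$

**Proof:** If $n\le k$, all the terms vanish by Lemma 1. Otherwise, use that lemma to write $D=A-B$, where

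$$A(S)=(k+1)\sum_{w\in S_{k+1}}(1-P_w),\qquad B(S)=(n-k)M_k(S).$$

A deletion moves at most one word into or out of $S_{k+1}$, so it changes $A$ by at most $k+1$. Also,

$$B(S)-B(S^{-i})=M_k(S)+(n-1-k)\bigl(M_k(S)-M_k(S^{-i})\bigr).$$

Since $0\le n-1-k\le n$, Eq. (2) gives

$$\frac1n\sum_i|B(S)-B(S^{-i})|\le M_k+kM_k+(k+1)M_{k+1}\le k+1,$$

where the last step uses $M_k+M_{k+1}\le1$. ∎

The second step turns this average bound into a tail bound. It uses nothing about word counts.

**Lemma 5** *Let $y(x,T)\in[-1,1]$ be any function with $E_{x\sim P}[y(x,T)]=0$ for every finite sequence $T$, and define $D$ by (1). Suppose that, for some $b>0$, every sequence $S$ of every length $n\ge1$ satisfies*

$$\frac1n\sum_{i=1}^n|D(S)-D(S^{-i})|\le b .$$

*Then, for a sample $S$ of size $m\ge1$ and any $t>0$, each of $\Pr[D(S)\ge t]$ and $\Pr[D(S)\le-t]$ is at most $e^{-t^2/(8bm)}$.*

**Proof:** Fix $\lambda>0$, and let $\varphi_n=E[e^{\lambda D(S)}]$ for a sample of size $n$. This is finite because $|D(S)|\le n$. We prove by induction that

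$$\ln\varphi_n\le 2bn\lambda^2. \tag{4}$$

For $n=0$ both sides are zero. For $n\ge1$, abbreviate $D=D(S)$, $D_i=D(S^{-i})$ and $Y_i=y(x_i,S^{-i})$. The sequence $S^{-i}$ is a sample of size $n-1$, and $E[Y_i\mid S^{-i}]=0$. Hence

$$\varphi_{n-1}=E\bigl[(1+Y_i)e^{\lambda D_i}\bigr].$$

From $e^u\ge1-|u|$ and $0\le1+Y_i\le2$ we get

$$(1+Y_i)e^{\lambda D_i}\ \ge\ e^{\lambda D}\bigl(1+Y_i-2\lambda|D-D_i|\bigr).$$

Average over $i$, recall that $\sum_iY_i=D$, and take expectations:

$$\varphi_{n-1}\ \ge\ E\left[e^{\lambda D}\left(1+\frac Dn-2b\lambda\right)\right]\ \ge\ \varphi_n\left(1+\frac{\ln\varphi_n-2bn\lambda^2}{\lambda n}\right).$$

The last step is Jensen's inequality for the convex function $u\ln u$, which gives $E[\lambda De^{\lambda D}]\ge\varphi_n\ln\varphi_n$.

If (4) failed at $n$, the final factor would exceed $1$. Then $\varphi_{n-1}>\varphi_n>e^{2bn\lambda^2}$, contrary to the induction hypothesis. This proves (4).

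Markov's inequality now gives $\Pr[D(S)\ge t]\le e^{2bm\lambda^2-\lambda t}$, and we take $\lambda=t/(4bm)$. Replacing $y$ by $-y$ gives the other tail. ∎

**Proof of Theorem 2:** By Lemma 4, Lemma 5 applies with $b=2(k+1)$. For $t=4\sqrt{(k+1)m\ln(1/\delta)}$, each tail has probability at most $\delta$. Substitute into (3) and use $0\le M_{k+1}\le1$. ∎

It remains to compare constants.

**Proof of Corollary 3:** If $m-k=1$, then $G_k\in\{0,m\}$, so $|G_k-M_k|\le m<k+2$ for every sample. Now let $m-k\ge2$. Applying both parts of Theorem 2 with $\delta/2$ gives

$$\forall^\delta S\qquad |G_k-M_k|\le\frac{k+1}{m-k}+\sqrt{\frac{2\ln(2/\delta)}m}\cdot\frac{\sqrt{8(k+1)}}{1-k/m}.$$

Since $\sqrt{8(k+1)}\le(k+1)+2$ and $L>1$, the last factor is at most

$$\frac{k+1}{1-k/m}+\frac{2k}{m-k}+2\ \le\ \frac{k+1}{1-k/m}+k+2L. \qquad ∎$$

¹ The displayed formulas were missing from our copy of [11], so the bounds of its Theorems 3 and 9 are restated from memory. No proof here relies on a statement from that paper.

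## 4 BOTH TAILS OF THE MISSING MASS

The missing mass needs no further argument. Setting $k=0$ in Theorem 2 gives the following.

**Corollary 6** *For $m\ge1$,*

$$\forall^\delta S\quad M_0\le G_0+4\sqrt{\frac{\ln(1/\delta)}m},\qquad\quad \forall^\delta S\quad M_0\ge G_0-\frac1m-4\sqrt{\frac{\ln(1/\delta)}m}.$$

Since $4<2\sqrt2+\sqrt3$, the first inequality implies the other main result of McAllester and Schapire [11, Theorem 9], namely

$$\forall^\delta S\qquad M_0\le G_0+(2\sqrt2+\sqrt3)\sqrt{\frac{\ln(3/\delta)}m}.$$

They asked whether a similar bound holds in the opposite direction. The concentration inequalities of McAllester and Ortiz [10] settled that question. The second inequality above gives another proof, in which the two directions differ only in the sign of $y$.
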